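\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{example}{Example}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Privacy and Security of a Reused Biometric Under Many Compromises:
The Exact Tradeoff for Selective Sensors and Bounds for Binary Symmetric Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
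\maketitle

\begin{abstract}
We study the tradeoff between privacy leakage and successful attacks, raised
by Wang, Rane, Draper and Ishwar, when one biometric is enrolled at many
devices and $L$ of them are compromised. We optimize over all encoders and
decision rules, for $n$ i.i.d.\ finite-valued features and memoryless sensors,
as $n$ and then $L$ grow. Security is measured by the budget $\Lambda$ for
which every attack succeeds with probability at most $2^{-n\Lambda/L}$. We
determine the tradeoff exactly for selective enrollment sensors, a class
defined by unbounded likelihood ratios that contains erasure sensors and binary
features in Gaussian noise. It is the information bottleneck curve of the probe
sensor, so enrollment noise of any strength costs nothing. For binary symmetric
sensors with enrollment noise $p<1/2$ and probe noise $\alpha<1/2$, we obtain
bounds that do not depend on $p$: the best budget is
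$1-\Theta(\alpha\log(1/\alpha))$ as $\alpha\to0$, and is always at least a
constant times $(1-2\alpha)^3$. When $p=\alpha$, systems that recover their
enrollments, such as fuzzy commitment and secure sketches, have budget at most
$(1-2\alpha)^4$. They are therefore suboptimal by an unbounded factor as
$\alpha\to1/2$. The exact binary symmetric tradeoff remains open.
\end{abstract}

\section{Introduction}

A person has only a few fingers and two eyes, so a biometric that is used for
access control will be enrolled many times. Each device takes its own noisy
measurement, stores some data derived from it, and later compares those data
with a probe. Some of the devices will eventually be compromised. Their stored
data then reveal something about the biometric, which is a loss of privacy.
They also help the adversary to forge probes for the other devices, which is a
loss of security.

The standard protections are fuzzy commitment~\cite{jw} and secure
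sketches~\cite{dors}. In both, a genuine probe and the stored data together
recover the enrollment measurement. Wang, Rane, Draper and Ishwar~\cite{wrdi}
set up a general framework for many devices and analyzed the realizations of
these two schemes by linear codes. They found that dependence among the parity
check matrices favors privacy while independence favors security, and they left
the optimal tradeoff as their main open problem.

We take up the problem in their general framework, with no restriction on what
a device stores or how it decides, in the regime of many compromises. Let $X$,
$A$ and $B$ denote one feature of the biometric, of an enrollment and of a
probe. If the probe sensor is a degraded version of the enrollment sensor, then
devices that recover their enrollments share at most $I(A;B)$ bits of security
per feature. This is also the secret key capacity of one enrollment, and it is
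a natural guess for the limit of all systems, since no device sees more than
one enrollment. We show that the guess is false.
\begin{enumerate}
\item For selective enrollment sensors we find the whole privacy-security
region (Theorem~\ref{thm:exact}). It depends only on the biometric and the
probe sensor, and the total security is $I(X;B)$. All devices run the same
keyless encoder, and they need not communicate.
\item The binary symmetric sensors of~\cite{wrdi} are not selective. For them
we give two constructions whose limiting performance is also independent of the
enrollment noise (Theorems~\ref{thm:noise} and~\ref{thm:hadamard}). When one
very noisy sensor is used for both enrollment and probe, the second
construction beats every system that recovers its enrollments, by an unbounded
factor.
\end{enumerate}
These are asymptotic statements. The number of compromises at which the
constructions take effect grows with the enrollment noise, and in
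Theorems~\ref{thm:exact} and~\ref{thm:hadamard} it is very large.

Reuse has a long history in cryptography. Boyen~\cite{boyen} introduced
reusable fuzzy extractors and showed that repeated use of one linear sketch is
safe under additive perturbations. Canetti \emph{et al.}~\cite{cfprs} obtained
computational reusability by sampling the features, and Panja \emph{et
al.}~\cite{pjs} gave an information-theoretic version for structured sources.
These works give constructions for worst-case noise. They do not determine an
optimal tradeoff.

The closest results come from secret key agreement. Lai, Ho and Poor~\cite{lhp}
found the privacy-security tradeoff of jointly designed systems that all see
the \emph{same} enrollment. G\"unl\"u and Kramer~\cite{gk} treated one noisy
enrollment of a hidden source. Kusters and Willems~\cite{kw} showed, for a
model of SRAM cells, that the total key rate of several noisy enrollments is
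the mutual information between all of them and a probe. Their decoders use the
helper data of the earlier enrollments, which our devices do not have.
G\"unl\"u~\cite{gunlu} studied separate entities and gave an inner bound by
independent binning, together with outer bounds for special channels; the
general region was left open.

Section~\ref{sec:frame} gives the model, the performance metrics and two outer
bounds. Section~\ref{sec:sel} treats selective sensors, and
Section~\ref{sec:bin} treats binary symmetric ones. Section~\ref{sec:conc}
concludes. The proofs are in the appendices.

\section{A Framework for Reuse Under Many Compromises}
\label{sec:frame}

\subsection{Model of Multiple Biometric Systems}

We use the model of~\cite{wrdi} with general sensors. Information is measured
in bits, $\log$ has base two, and $h_b$ is the binary entropy function.

{\bf Biometric Measurement Model:} The biometric $\bX=(X_1,\dots,X_n)$, called
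$\bA_0$ in~\cite{wrdi}, is i.i.d.\ on a finite set $\cX$ with $|\cX|\ge2$. The
enrollments $\bA_1,\dots,\bA_u$ are outputs of a memoryless channel $W$, the
\emph{enrollment sensor}, with input $\bX$. The probe $\bB$ is the output of
another memoryless channel, the \emph{probe sensor}. Output alphabets are
finite or Euclidean. All measurements are independent given $\bX$.

{\bf Enrollment:} Device $i$ uses private randomness to compute finite-valued
stored data and key $(\bS_i,\bK_i)=F_i(\bA_i)$. The key is null in a keyless
system.

{\bf Authentication:} On receiving a vector $\bD$ and a key $\mathbf J$, device
$j$ accepts if $g_j(\bD,\mathbf J,\bS_j)=1$. The legitimate user presents
$(\bB,\bK_j)$.

\subsection{Performance Metrics}

An adversary who compromises a set $T$ of devices learns their stored data and,
as in~\cite[Thm.~6]{wrdi}, all the keys:
\[
\cV_T=\big((\bS_i)_{i\in T},\,\bK_1,\dots,\bK_u\big).
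\]
\begin{enumerate}
\item {\bf False Rejection Rate:} $P_{FR}(j)=\Pr[g_j(\bB,\bK_j,\bS_j)=0]$.
\item {\bf Successful Attack Rate:} For $j\notin T$, $P_{SA}(j,T)$ is the
supremum of $\Pr[g_j(\bC,\mathbf J,\bS_j)=1]$ over all ways of generating
$(\bC,\mathbf J)$ from $\cV_T$.
\item {\bf Privacy Leakage:} $I(\bX;\cV_T)$.
\end{enumerate}
For $u>L\ge1$, a nonnegative pair $(\Lambda,\ell)$ is
\emph{$(L,u)$-achievable} if some sequence of systems has $P_{FR}(j)\to0$ for
all $j$ as $n\to\infty$, and
\[
P_{SA}(j,T)\le2^{-n\Lambda/L+o(n)},\qquad I(\bX;\cV_T)\le n\ell+o(n)
\]
for all $|T|\le L$ and $j\notin T$. We call $\Lambda$ the \emph{security
budget}. Let $\cR$ be the closure of the set of pairs that are
$(L,u)$-achievable for all sufficiently large $L$ and all $u>L$. Let
$\Lambda^*$ be the largest budget in $\cR$.

\subsection{Outer Bounds}

The \emph{information bottleneck curve}~\cite{ww} of the probe sensor is
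\[
\phi(\ell)=\sup\{I(U;B):\ U-X-B,\ I(U;X)\le\ell\},
\]
where $U$ is finite-valued. It is continuous, concave and nondecreasing, and
its maximum is $I(X;B)$.

We call a sequence of systems \emph{recovering} if
$I(\bA_i;\bX\,|\,\bS_i,\bK_i,\bB)=o(n)$ for each $i$. For finite alphabets,
Fano's inequality shows that this holds whenever $\bA_i$ can be decoded from
$(\bS_i,\bK_i,\bB)$ with vanishing error. It therefore covers fuzzy commitment
and secure sketches, linear or not, with or without keys.

\begin{thm}\label{thm:outer}
Let $(\Lambda,\ell)$ be $(L,u)$-achievable for some $u>L\ge1$.
\begin{enumerate}
\item[(i)] We have $\Lambda\le\phi(\ell)$.
\item[(ii)] If the systems are recovering, and the probe sensor equals the
enrollment sensor or is a degraded version of it, then $\Lambda\le I(A;B)$.
\end{enumerate}
\end{thm}
Both bounds are short consequences of the hypothesis testing view of
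impersonation~\cite{maurer00}; see Appendix~\ref{app:outer}. They serve as
benchmarks for the constructions. The following example shows that a device can
get past (ii) by discarding part of its enrollment.

\begin{example}\label{ex:rows} (rows and columns)
Let a feature be a uniform $M\times M$ binary array. Both sensors output a
uniform index $a$, together with row $a$ and column $a$. Then $I(A;B)=4-3/M$.
Let each device store only its index and its row. It accepts if, in every
feature, the stored row and the presented column agree where they cross. The
user is never rejected. After $L$ compromises the adversary knows at most $L$
rows of each array and nothing about the others, so
$P_{SA}\le((1+L/M)/2)^n$. The budget is at least $L(1-\log(1+L/M))$, which
exceeds $4$ already for $L=5$ and $M=50$.
\end{example}

\section{System Construction for Selective Sensors}
\label{sec:sel}

The sensor $W$ is \emph{selective} if for every $x\in\cX$ and $\eta>0$ there is
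a set $\cE_x$ of outputs with
\[
W(\cE_x|x)>0,\qquad W(\cE_x|x')\le\eta\,W(\cE_x|x)\quad\text{for all }x'\ne x.
\]
The sets $\cE_x$ may be very rare, so a selective sensor can have arbitrarily
small capacity.

We show in Appendix~\ref{app:exact} that such a sensor can be turned into a
\emph{reader}. The reader outputs a symbol of $\cX$ or a blank. The probability
of a blank does not depend on the feature, and a symbol is almost always
correct. Cut the features into blocks of a fixed length $N$, and call a block
\emph{legible} at a device if it contains no blank. All devices use the same
quantizer $Q$ on $\cX^N$ and the same helper function $M$ of $Q$. A decoder
$\psi$ recovers $Q$ from $M(Q)$ and a probe block with small error probability.
The remaining parameters are a group size $w$, a tolerance $\varepsilon$ and a
security level $t$.

{\bf Enrollment:} The device picks a uniformly random ordered list of $wt$
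distinct legible blocks and splits it into $t$ groups of $w$. It applies $Q$ to
its reading of each listed block $b$, obtaining $\tilde Q_b$. It stores the
list and the values $M(\tilde Q_b)$. For each group it also stores an
independent, uniformly random binary linear functional, and the \emph{check
bit} that this functional assigns to the binary representation of the group's
$w$ values $\tilde Q_b$. A device with fewer than $wt$ legible blocks aborts and
rejects everything.

{\bf Authentication:} The device computes $\psi(M(\tilde Q_b),\bD_b)$ for each
listed block and recomputes the check bits from these values. It accepts if at
most $\varepsilon t$ of them differ from the stored ones.

\begin{thm}\label{thm:exact}
Let the enrollment sensor be selective and the probe sensor arbitrary.
\begin{enumerate}
\item[(i)] $\cR=\{(\Lambda,\ell):\ell\ge0,\ 0\le\Lambda\le\phi(\ell)\}$. In
particular, $\Lambda^*=I(X;B)$.
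\item[(ii)] For all $\ell\ge0$ and $\gamma\in(0,1)$ there are $c,\delta>0$ and
a choice of the reader and of $N,Q,M,\psi,w,\varepsilon$ with the following
property. For all large $n$, all $1\le t\le\delta n$, any number of devices,
every $T$ with $|T|\,t\le n(\phi(\ell)-\gamma)$ and every $j\notin T$,
\[
P_{FR}(j)\le2^{-ct}+2^{-cn},\qquad
P_{SA}(j,T)\le2^{-(1-\gamma)t}+2^{-cn},\qquad
I(\bX;\cV_T)\le n(\ell+\gamma).
\]
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app:exact}. Part (ii) says that a biometric can
survive about $n\phi(\ell)/t$ compromises at a security level of about $t$ bits.

The reason is that, under many compromises, each device needs only a small
fraction of the biometric. It can therefore afford to keep only the rare blocks
that it reads almost perfectly. On those blocks the helper values are functions
of $\bX$ itself, so they are the same at all devices and are paid for once.
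Each further compromise costs only its $t$ check bits. The ingredients have
precedents: discarding unreliable observations~\cite{maurer93,tuyls}, sampling
before hashing~\cite{vadhan,cfprs}, and testing closeness by sparse
parities~\cite{kor}.

\begin{example} (erasures)
If both sensors erase a feature with probability $e<1$, the best budget is
$(1-e)H(X)$. Recovering systems have at most $(1-e)^2H(X)$.
\end{example}

\begin{example} (soft decisions)
Let $X$ be uniform on $\{\pm1\}$, and let both sensors output $\sqrt s\,X$ plus
standard Gaussian noise. Far tails serve as the sets $\cE_x$, so the sensor is
selective. Hence $\Lambda^*=I(X;B)$, which exceeds $I(A;B)$ by $I(X;B|A)>0$.
Recovering systems are thus strictly suboptimal at every $s>0$. As $s\to0$,
$I(X;B)$ has order $s$ while $I(A;B)$ has order $s^2$.
\end{example}

\section{System Constructions for Binary Symmetric Sensors}
\label{sec:bin}

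We now turn to the sensors of~\cite{wrdi}. The features are uniform bits, and
the enrollment and probe sensors flip them with probabilities $p<1/2$ and
$\alpha<1/2$. We write bits as $\pm1$ in inner products. A binary symmetric
channel with crossover probability $(1-r)/2$ is said to have
\emph{correlation} $r$, and we put $\beta=1-2\alpha$. By Mrs.\ Gerber's
lemma~\cite{wz}, for $0\le\ell\le1$,
\begin{equation}\label{eq:mgl}
\phi(\ell)=1-h_b\big(\alpha*h_b^{-1}(1-\ell)\big)\le\beta^2\ell ,
\end{equation}
where $a*b=a(1-b)+b(1-a)$. For $p>0$ the likelihood ratios are bounded, and no
block can be read reliably. Different ideas are needed.

\subsection{Sketching a Degraded Enrollment}

Fix $s>0$. Let $J(s)$ be the mutual information between a uniform
$X\in\{\pm1\}$ and $\sqrt s\,X+G$, where $G$ is standard Gaussian.

{\bf Enrollment:} The device adds independent noise to $\bA_i$, obtaining a
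vector $\bU_i$ whose correlation with $\bX$ is $\sqrt{s/L}$. It stores a
uniformly random binary $m\times n$ matrix $\bH_i$ and the syndrome
$\bH_i\bU_i$.

{\bf Authentication:} The device accepts if some vector with this syndrome is
within Hamming distance $\tau n$ of $\bD$.

This is the keyless sketch of~\cite{wrdi} applied to $\bU_i$, with independent
binning as in~\cite{gunlu}.

\begin{thm}\label{thm:noise}
Let $p,\alpha\in[0,1/2)$.
\begin{enumerate}
\item[(i)] For every $s>0$, the pair
$\big(J(s)-(1-\beta^2)\frac{s}{2\ln2},\ J(s)\big)$ lies in $\cR$, provided that
its first coordinate is nonnegative.
\item[(ii)] If $\alpha>0$, then
$1-\alpha-4\alpha\log(1/\alpha)\le\Lambda^*\le1-h_b(\alpha)$.
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app:noise}. Since $J(s)\sim s/(2\ln2)$ as
$s\to0$, part (i) attains the optimal slope $\beta^2$ of~\eqref{eq:mgl} at small
leakage. For $\alpha=0.01$, part (ii) places $\Lambda^*$ between $0.72$ and
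$0.92$ for every $p$. By comparison, $I(A;B)\approx0.18$ when $p=0.25$.

\subsection{Recording Hadamard Rows}

The next construction is meant for very noisy probes. Let $N$ be a power of
two and let $h_1,\dots,h_N\in\{\pm1\}^N$ be the rows of a Hadamard matrix.
Group the indices into pairs $\{a,a'\}$. Put $\rho=N^{-1/2}$, and fix $\mu>0$.
We require $\rho\le1-2p$ and $L\ge\mu2^N$.

{\bf Enrollment:} The device adds noise to bring the correlation of its
enrollment down to $\rho$, and cuts the result into blocks of length $N$. If a
block equals $h_a$, the device records the index $a$ for that block with
probability $\mu2^N/L$. It stores nothing else.

{\bf Authentication:} A block $b$ with record $a$ receives the score
$\mathrm{sgn}\ip{h_a-h_{a'}}{\bD_b}$, where $\mathrm{sgn}\,0=0$. The device
accepts if the total score is at least $3\beta\mu n/(8L)$.

A block $x$ of the biometric produces the record $a$ with probability
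$\mu f_a(x)/L$, where
\[
f_a(x)=\prod_{i=1}^N(1+\rho h_{a,i}x_i).
\]
So $L$ compromises reveal nearly Poisson numbers of records. The key fact is
that these records say very little about the record of a new device.

\begin{lem}\label{lem:key}
There is an absolute constant $K\ge1$ with the following property. Let
$0<\mu\le1$ and $N\ge\max\{4,1/\mu\}$. Let $X$ be uniform on $\{\pm1\}^N$.
Given $X$, let $Z_1,\dots,Z_N$ be independent Poisson variables with means
$\mu f_a(X)$. Then
\[
\Delta:=\frac1N\sum_{a=1}^N\E\,\big|\E[f_a(X)\,|\,Z]-1\big|\le K\mu .
\]
\end{lem}
The proof is in Appendix~\ref{app:key}. The point is that the bound is of order
$\mu$ and not $\sqrt\mu$. Each record biases every coordinate of the block, but
the rows are orthogonal, so these biases cancel on the unrecorded rows. The
adversary's knowledge is thus concentrated on a fraction of about $\mu$ of the
rows. Because a score is only a sign, he cannot overshoot on these rows to make
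up for the others. The legitimate user has an advantage of order $\beta$ on
every row, so $\mu$ can be taken of order $\beta$.

\begin{thm}\label{thm:hadamard}
There is an absolute constant $c_0>0$ such that the following holds for all
$p,\alpha\in[0,1/2)$.
\begin{enumerate}
\item[(i)] $(c_0\beta^2\ell,\ \ell)\in\cR$ for all $0\le\ell\le c_0\beta$. In
particular, $\Lambda^*\ge c_0^2\beta^3$.
\item[(ii)] If $p=\alpha$, then $\Lambda^*$ is at least $c_0^2/\beta$ times the
budget of any recovering systems.
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app:had}. By~\eqref{eq:mgl}, part (i) determines
the tradeoff up to an absolute constant factor on the range
$\ell\le c_0\beta$. Part (ii) shows that, for one very noisy sensor, no joint
design of codes that recover the enrollments comes near the optimum.

\section{Conclusions}
\label{sec:conc}

We determined the limiting privacy-security region under many compromises for
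selective enrollment sensors. It is the region that noiseless enrollments would
give. For binary symmetric sensors we gave inner bounds that do not depend on
the enrollment noise, and showed that fuzzy commitment and secure sketches can
be suboptimal by an unbounded factor. In each construction, a device gives up
the ability to recover its enrollment.

We did not find the exact region for binary symmetric sensors. When
$p=\alpha\to1/2$, our bounds leave $\Lambda^*$ between orders $\beta^3$ and
$\beta^2$, and we have no outer bound that separates these sensors from
selective ones. We also do not know how many compromises are needed before the
gains appear. Theorems~\ref{thm:exact} and~\ref{thm:hadamard} use a number that
is exponential in the block length, whereas five suffice in
Example~\ref{ex:rows}.

\appendices

\section{Proof of Theorem~\ref{thm:outer}}
\label{app:outer}

Write $\bY_j=(\bS_j,\bK_j)$. Let $Z$ be a part of $\cV_T$ that contains
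$\bK_j$. Let $\bD$ be any random vector, jointly distributed with the system,
such that $(\bD,\bY_j)$ has the law of $(\bB,\bY_j)$. We claim that
\begin{equation}\label{eq:test}
(1-P_{FR}(j))\log\frac1{P_{SA}(j,T)}\le I(\bD;\bS_j|Z)+1 .
\end{equation}
Indeed, the event $g_j(\bD,\bK_j,\bS_j)=1$ has probability $a=1-P_{FR}(j)$
under $P_{\bD,\bS_j,Z}$. Under $P_{\bD|Z}P_{\bS_j,Z}$, which describes an
attack, it has some probability $b\le P_{SA}(j,T)$. The divergence between
these two laws is $I(\bD;\bS_j|Z)$. By data processing it is at least the
binary divergence between $a$ and $b$, which is at least $a\log(1/b)-1$.

\noindent (i) Apply~\eqref{eq:test} for $j=1,\dots,L$, with $\bD=\bB$,
$T=\{1,\dots,j-1\}$ and $Z=\cV_T$. Put $\cV=\cV_{\{1,\dots,L\}}$. Summing and
using the chain rule gives $n\Lambda-o(n)\le I(\bB;\cV)$.

Let $U_k=(\cV,X_1,\dots,X_{k-1})$. Then $U_k-X_k-B_k$ is a Markov chain,
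$I(\bX;\cV)=\sum_kI(U_k;X_k)$, and
\[
I(\bB;\cV)=\sum_kI(B_k;\cV,B_1,\dots,B_{k-1})\le\sum_kI(B_k;U_k)
\le n\,\phi\big(I(\bX;\cV)/n\big),
\]
where the last step uses concavity. Monotonicity and continuity of $\phi$ give
the claim.

\noindent (ii) For $j=1$ take $\bD=\bB$ and $Z=\bK_1$. For $2\le j\le L$ take
$Z=(\bY_1,\dots,\bY_{j-1},\bK_j)$, and let $\bD$ be $\bA_1$ passed through the
degrading channel. Then
$I(\bD;\bS_j|Z)\le I(\bA_1;\bY_j|\bY_1,\dots,\bY_{j-1})$.
Summing~\eqref{eq:test},
\begin{align*}
n\Lambda-o(n)&\le I(\bB;\bY_1)+I(\bA_1;\bY_2,\dots,\bY_L|\bY_1)\\
&\le I(\bB;\bY_1)+I(\bA_1;\bX|\bY_1)\\
&=I(\bB;\bY_1)+I(\bA_1;\bB|\bY_1)+I(\bA_1;\bX|\bY_1,\bB)\\
&=nI(A;B)+o(n).
\end{align*}
The second and third lines hold because $(\bA_1,\bY_1)$ is independent of
$(\bB,\bY_2,\dots,\bY_L)$ given $\bX$. The last uses the Markov chain
$\bY_1-\bA_1-\bB$ and the recovering property.

\section{Proof of Theorem~\ref{thm:exact}}
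\label{app:exact}

Part (i) follows from Theorem~\ref{thm:outer}(i) and part (ii). To see this,
let $\gamma<\phi(\ell)$ and $t=\lfloor n(\phi(\ell)-\gamma)/L\rfloor$. For large
$L$ we have $t\le\min\{c,\delta\}n$, so
$((1-\gamma)(\phi(\ell)-\gamma),\,\ell+\gamma)$ is $(L,u)$-achievable for all
$u>L$. Now let $\gamma\to0$. Pairs with $\Lambda=0$ are achieved by storing
nothing and accepting everything.

We prove (ii). Below, $c$ denotes positive constants that do not depend on $n$,
$t$, $T$ or the number of devices.

\emph{The reader.} We claim that for every $\eta>0$ there are $\nu>0$ and a
randomized map from sensor outputs to symbols or blanks such that, for every
input, a symbol is produced with probability exactly $\nu$, and is then correct
with probability at least $1-\eta$.

Put $G(x',x)=W(\cE_x|x')/W(\cE_x|x)$. By selectivity, the sets can be chosen so
that $G$ is arbitrarily close to the identity matrix. The solution of
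$\sum_xG(x',x)z_x=1$, $x'\in\cX$, then has $z_x>0$ and $z_x\ge1-\eta$ for all
$x$. The reader picks $x$ uniformly. If the measurement lies in $\cE_x$, it
outputs $x$ with probability $|\cX|\nu z_x/W(\cE_x|x)$, which is at most one
for small $\nu$. In all other cases it outputs a blank. On input $x'$ it
outputs $x$ with probability $\nu G(x',x)z_x$. These probabilities sum to
$\nu$, and the term $x=x'$ is $\nu z_{x'}$. This proves the claim.

Blocks are therefore legible with probability $\nu^N$, independently of each
other and of $(\bX,\bB)$. Unless the device aborts, its list is a uniformly
random list of distinct blocks, independent of $(\bX,\bB)$. Given $\bX$ and the
lists, the readings of the listed blocks are independent, and each is wrong
with probability at most $N\eta$.

\emph{Parameters.} Let $d=\log|\cX|$. Choose $\varepsilon<1/2$ so small that
$(7+d)\varepsilon\le\gamma$ and
\begin{equation}\label{eq:eps}
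2^{h_b(\varepsilon)}\big((1+\varepsilon)/2\big)^{1-\varepsilon}
\le2^{-(1-\gamma)} .
\end{equation}
Choose $w$ with $(1-\varepsilon/4)^w\le\varepsilon$.

Ahlswede and Csisz\'ar~\cite{ac} proved that, for finite alphabets and $R>0$,
$\phi(R)$ is the supremum of $I(Q_0(X^k);B^k)/k$ over all $k$ and all functions
$Q_0$ with at most $2^{kR}$ values. A Euclidean probe can first be quantized
with arbitrarily small loss in $I(U;B)$. So there is a $Q_0$ with
$H(Q_0)\le k(\ell+\varepsilon)$ and
$I(Q_0;B^k)\ge k(\phi(\ell)-\varepsilon)$. Let $Q$ apply $Q_0$ to $N/k$
consecutive segments. By the Slepian--Wolf theorem~\cite{sw}, for large $N$
there is a function $M$ of $Q$ with $2^m$ values, where
$m\le(N/k)H(Q_0|B^k)+N\varepsilon$, from which $Q$ can be decoded with the help
of $B^N$. We can thus fix $N\ge1/\varepsilon$ with
\[
H(Q)\le N(\ell+\varepsilon),\qquad H(Q)-m\ge N(\phi(\ell)-2\varepsilon),\qquad
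\Pr[\psi(M(Q),B^N)\ne Q]\le\frac{\varepsilon}{4w}.
\]
Next choose $\eta$ so that
\begin{equation}\label{eq:eta}
N\eta\le\frac{\varepsilon}{4w},\qquad
2wd\,\big(h_b(2N\eta)+2N^2\eta d\big)\le\varepsilon .
\end{equation}
This fixes the reader and $\nu$. Let $n'=\lfloor n/N\rfloor$ be the number of
blocks. Finally choose $\delta$ so that $t\le\delta n$ implies
$wt\le\min\{\nu^N,\varepsilon\}\,n'/2$ for large $n$.

\emph{False rejection.} A device aborts with probability at most $2^{-cn}$.
Otherwise, a check can fail only if a block of its group is misread or wrongly
decoded. Given the list, these events are independent across groups, and each
has probability at most $\varepsilon/2$. By Hoeffding's inequality, more than
$\varepsilon t$ checks fail with probability at most $e^{-\varepsilon^2t/2}$.

\emph{The adversary's view.} Let $\omega$ consist of the abort flags, lists and
functionals of the devices in $T$, and the adversary's own randomness. It is
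independent of $\bX$. Let $\Gamma$ record which entries of these lists were
misread, and the wrong readings. There are at most
$w|T|t\le n_1:=\lceil wdn\rceil$ entries. Except with probability $2^{-cn}$, at
most $2N\eta n_1$ of them are misread. In that case $\Gamma$ lies in a fixed
set $\cG$ which, by~\eqref{eq:eta}, has size
\[
|\cG|\le2^{n_1(h_b(2N\eta)+2N^2\eta d)}\le2^{\varepsilon n}.
\]
Since $\Gamma$ takes $2^{O(n)}$ values in all, $H(\Gamma)\le2\varepsilon n$ for
large $n$.

Put $Q_b=Q(\bX_b)$, $\bQ=(Q_b)_{b\le n'}$ and $\mathbf M=(M(Q_b))_{b\le n'}$.
The view $\cV_T$ is a function of $(\omega,\Gamma,\bQ)$. It is also a function
of $\omega$, $\Gamma$, $\mathbf M$ and at most $|T|t$ check bits.

\emph{Privacy leakage.} By the first description of the view,
\[
I(\bX;\cV_T)\le I(\bX;\bQ,\Gamma|\omega)\le H(\bQ)+H(\Gamma)
\le n(\ell+3\varepsilon).
\]

\emph{Successful attack.} For an attack vector $\bC$, define
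$Q_b^*=\psi(M(Q_b),\bC_b)$ on \emph{all} blocks. Call the attack \emph{close}
if $Q_b^*\ne Q_b$ for fewer than $\varepsilon n'$ blocks.

Fix $\omega$. By the second description of the view, on the event
$\Gamma\in\cG$ the sequence $(Q_b^*)$ takes at most
$2^{\varepsilon n+n'm+|T|t}$ values. Each value is close to at most
$2^{n'}2^{\varepsilon n'Nd}\le2^{(1+d)\varepsilon n}$ sequences. The sequence
$\bQ$ is i.i.d.\ and independent of $\omega$. Except with probability
$2^{-cn}$, it takes a value whose probability is at most
$2^{-n'H(Q)+\varepsilon n}$. Therefore
\[
\Pr[\text{close}]\le2\cdot2^{-cn}+2^{\,|T|t-n'(H(Q)-m)+(3+d)\varepsilon n}.
\]
The last exponent is at most $-n(\gamma-(5+d)\varepsilon)+O(1)$, which is below
$-\varepsilon n$ for large $n$.

Now condition on $\bX$ and on an attack that is not close, and suppose that
device $j$ has not aborted. Reveal its list, readings and functionals in order.
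Since $wt\le\varepsilon n'/2$, each entry has conditional probability at least
$(\varepsilon/2)(1-N\eta)\ge\varepsilon/4$ of being a correctly read block with
$Q_b^*\ne Q_b$. On such a block the device decodes $Q_b^*\ne\tilde Q_b$. If a
group contains such a block, its random functional gives a matching check bit
with probability $1/2$. So each check matches with conditional probability at
most $(1+\varepsilon)/2$, whatever happened before. There are at most
$2^{th_b(\varepsilon)}$ sets of at most $\varepsilon t$ checks that could be the
failing ones. By a union bound and~\eqref{eq:eps}, the device accepts with
probability at most $2^{-(1-\gamma)t}$. Decreasing $c$ completes the proof.

\section{Proof of Theorem~\ref{thm:noise}}
\label{app:noise}

\noindent (i) Put $\bar s=s/(2\ln2)$, so that $J(s)\le\bar s$. Since $\cR$ is
closed, it suffices to treat $0<\Lambda<J(s)-(1-\beta^2)\bar s$. Then
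$\Lambda<\beta^2\bar s$. Let $\bY$ be an auxiliary observation of $\bX$ through
an independent binary symmetric channel with correlation $\lambda$. Choose
$\varepsilon\in(0,\beta/2)$ and $\lambda>0$, independently of $L$, so that
\begin{equation}\label{eq:slack}
\Lambda<(\beta-2\varepsilon)^2\bar s,\qquad
\bar s-J(s)+I(X;Y)<(\beta-\varepsilon)^2\bar s-\Lambda .
\end{equation}
Take $L$ large enough that $r=\sqrt{s/L}\le1-2p$. Set
\[
\tau=\frac{1-r(\beta-\varepsilon)}2,\qquad
m=\lceil n(h_b(\tau)+\Lambda/L)\rceil,\qquad R=1-m/n .
\]
As $n\to\infty$ and then $L\to\infty$, we have
$LR\to(\beta-\varepsilon)^2\bar s-\Lambda$ and $L\,I(X;U_1)\to\bar s$, where
$U_i$ denotes one coordinate of $\bU_i$. We may take $T=\{1,\dots,L\}$, and we
may take $\bC$ to be a deterministic function of $\cV_T$.

\emph{False rejection.} The vectors $\bU_j$ and $\bB$ have correlation $r\beta$,
so their distance is below $\tau n$ with probability tending to one.

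\emph{Privacy leakage.} Since $h_b(\tau)>H(U_1|X)$, the vector $\bU_i$ can be
decoded from $\bX$ and its random syndrome with vanishing error. By Fano's
inequality, $I(\bX;\bS_i)\le m-nH(U_1|X)+o(n)$. The $\bS_i$ are independent
given $\bX$, so
\[
I(\bX;\cV_T)\le nL\big(I(X;U_1)-R\big)+o(n).
\]
By~\eqref{eq:slack}, this is below $nJ(s)$ for large $L$ and $n$.

\emph{Successful attack.} The matrix $\bH_j$ is independent of $(\bC,\bU_j)$.
So the probability that a vector other than $\bU_j$ causes acceptance is at most
$2^{nh_b(\tau)-m}\le2^{-n\Lambda/L}$. The vector $\bU_j$ causes acceptance only
if $\ip{\bC}{\bU_j}\ge r(\beta-\varepsilon)n$. When
$\ip{\bC}{\bX}\le\varepsilon n$, Hoeffding's inequality bounds the conditional
probability of this by
$e^{-nr^2(\beta-2\varepsilon)^2/2}\le2^{-n\Lambda/L}$. It remains to prove that,
for large $L$ and $n$,
\begin{equation}\label{eq:nocorr}
\Pr[\ip{\bC}{\bX}>\varepsilon n]\le2^{L+2-cn}
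\end{equation}
with $c>0$ independent of $L$. We can then take $L>\Lambda/c$.

For $I\subseteq T$ let $\imath_I=\log\big(2^{|I|}P(U_I|Y)\big)$. Its mean is
$D_{|I|}$, where $D_k=k-H(U_1,\dots,U_k|Y)$. By exchangeability $D_k$ is convex
in $k$, and $D_0=0$. Also
\[
D_L=L\,I(X;U_1)-I(X;U_T|Y)\le L\,I(X;U_1)-I(X;U_T)+I(X;Y).
\]
The pair $(X,L^{-1/2}\sum_{i\in T}U_i)$ converges in law to $(X,\sqrt sX+G)$.
Mutual information is lower semicontinuous, so $\liminf I(X;U_T)\ge J(s)$.
By~\eqref{eq:slack}, $D_L\le LR$ for large $L$ and $n$. By convexity,
$D_k\le kR$ for all $k\le L$.

We have $\E\,2^{-\imath_I}=1$. By Jensen's inequality,
$\E\,2^{\imath_I}\le(1+r^2)^{|I|}\le e^s$. Put
$\delta=\lambda^2\varepsilon^2/8$. By Bernstein's inequality, the sum of
$\imath_I$ over the $n$ coordinates exceeds $n(D_{|I|}+\delta)$ with
probability at most $2^{-c_1n}$, where $c_1>0$ depends only on $s$ and
$\delta$. So the event
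\[
\cG=\big\{P(\bU_I|\bY)\le2^{-|I|m+\delta n}\ \text{ for all }I\subseteq T\big\}
\]
fails with probability at most $2^{L-c_1n}$.

We now count collisions, as in the leftover hash lemma~\cite{ill}. Let
$q(\sigma)$ be the conditional probability, given $\bY$ and the matrices, that
$\cG$ holds and the $L$ syndromes equal $\sigma$. Draw two copies of $\bU_T$
independently given $\bY$, and let $I$ be the set of devices at which they
coincide. Their syndromes then all agree with probability $2^{-(L-|I|)m}$. Hence
\[
\E\sum_\sigma q(\sigma)^2\le\sum_{I\subseteq T}2^{-|I|m+\delta n}\,
2^{-(L-|I|)m}=2^{L+\delta n-Lm}.
\]
Let $\cE$ be the event $\ip{\bC}{\bY}\ge\lambda\varepsilon n/2$. If $\sigma$
were uniform and independent of $\bY$ and the matrices, then $\bC$ would be
independent of $\bY$, and $\cE$ would have probability at most $e^{-\delta n}$.
The Cauchy--Schwarz inequality therefore gives
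\[
\Pr[\cE\cap\cG]\le\big(2^{L+\delta n}e^{-\delta n}\big)^{1/2}.
\]
Finally, given $\ip{\bC}{\bX}>\varepsilon n$, the event $\cE$ has probability
at least $1/2$ for large $n$. The left side of~\eqref{eq:nocorr} is thus at most
$2\Pr[\cE\cap\cG]+2\Pr[\cG^c]$. This proves~\eqref{eq:nocorr}.

\noindent (ii) The upper bound is Theorem~\ref{thm:outer}(i). Applying
$h_b(x)\le2\sqrt{x(1-x)}$ to the posterior of $X$ given $\sqrt sX+G$ shows that
$J(s)\ge1-e^{-s/2}$. Take $s=2\ln(1/\alpha)$ in (i) and use
$1-\beta^2\le4\alpha$.

\section{Proof of Lemma~\ref{lem:key}}
\label{app:key}

All constants in $O(\cdot)$ are absolute. For $0\le t\le\rho$, put
$f_{a,t}=\prod_i(1+th_{a,i}X_i)$, so that $f_{a,0}=1$ and $f_{a,\rho}=f_a$. A
superscript $(i)$ means that the $i$th factor is omitted. We have
\begin{equation}\label{eq:f}
f_{a,t}^{(i)}=f_{a,t}\,\frac{1-th_{a,i}X_i}{1-t^2},\qquad
\E f_{a,t}^{\,k}\le\cosh^N(kt)\le e^{k^2/2}\quad(k\ge1).
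\end{equation}

\emph{Step 1: an identity.} Let $m_i$ be the conditional mean of $X_i$ given $Z$
and the other coordinates of $X$. We have
$\frac{d}{dt}f_{a,t}=\sum_ih_{a,i}X_if_{a,t}^{(i)}$. Since $f_{a,t}^{(i)}$ does
not depend on $X_i$, we may replace the factor $X_i$ by $m_i$ inside
$\E[\,\cdot\,|Z]$. By~\eqref{eq:f},
\[
\E[f_a|Z]-1=\int_0^\rho
\E\Big[f_{a,t}\big(\ip{h_a}{m}-t\ip{X}{m}\big)\,\Big|\,Z\Big]\frac{dt}{1-t^2}.
\]
As $\rho=N^{-1/2}\le1/2$, it suffices to show that, for each $t\le\rho$,
\begin{equation}\label{eq:goal}
\frac1N\sum_a\E\Big[f_{a,t}\big(|\ip{h_a}{m}|+\rho\,|\ip{X}{m}|\big)\Big]
=O(\mu\sqrt N).
\end{equation}

\emph{Step 2: the conditional means.} Put $\kappa=\tanh^{-1}\rho$ and
$\rho'=\rho/(1-\rho^2)$. Then $\kappa+\rho'\le3\rho$ and
$|\kappa-\rho'|=O(\rho^3)$. The Poisson likelihood gives
\[
m_i=\tanh\Big(\sum_ah_{a,i}\big(\kappa Z_a-\mu\rho f_a^{(i)}\big)\Big).
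\]
By~\eqref{eq:f}, this equals $\tanh(v_i+\zeta X_i)$, where
\[
v=\sum_a\xi_ah_a,\qquad\xi_a=\kappa Z_a-\mu\rho'f_a,\qquad
\zeta=\mu\rho\rho'F,\qquad F=\sum_af_a .
\]
Write $m=v+y$. We prove~\eqref{eq:goal} with $v$ and with $y$ in place of $m$.

\emph{Step 3: the linear part.} We have
$\E[\,|\xi_a|\;|\,X]\le3\rho\mu f_a$. Orthogonality of the rows gives
$\ip{h_a}{v}=N\xi_a$, so
\[
\E\big[f_{a,t}|\ip{h_a}{v}|\big]\le3N\rho\mu\,\E[f_{a,t}f_a]=O(\mu\sqrt N).
\]
By H\"older's inequality,~\eqref{eq:f} and $\E\ip{h_b}{X}^2=N$,
\[
\rho\,\E\big[f_{a,t}|\ip{X}{v}|\big]
\le3\rho^2\mu\sum_b\E\big[f_{a,t}f_b|\ip{h_b}{X}|\big]=O(\mu\sqrt N).
\]

\emph{Step 4: the remainder.} The function $\tanh$ is 1-Lipschitz and satisfies
$|\tanh x-x|\le x^2$. Hence $|y_i|\le\zeta+v_i^2$. By~\eqref{eq:f}, $F$ has
$L^4$ norm $O(N)$, so $\E\zeta^2=O(\mu^2)$. Write
\[
v_i=\kappa\sum_ah_{a,i}(Z_a-\mu f_a)+(\kappa-\rho')\mu\sum_ah_{a,i}f_a .
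\]
The second term has $L^4$ norm $O(\mu\rho)$. Given $X$, the first is a sum of
independent centered Poisson variables with coefficients $\pm\kappa$, and its
fourth moment is $\kappa^4(3\mu^2F^2+\mu F)$. Since $N\ge1/\mu$, we get
$\E v_i^4=O(\mu^2+\mu/N)=O(\mu^2)$. Therefore $\E\|y\|^2=O(\mu^2N)$.

By Parseval's identity, $\frac1N\sum_a\ip{h_a}{y}^2=\|y\|^2$. Also
$\rho|\ip{X}{y}|\le\|y\|$. The Cauchy--Schwarz inequality and~\eqref{eq:f} now
bound the contribution of $y$ to~\eqref{eq:goal} by
$O\big((\E\|y\|^2)^{1/2}\big)=O(\mu\sqrt N)$.

\section{Proof of Theorem~\ref{thm:hadamard}}
\label{app:had}

\noindent (i) Fix $0<\mu\le\beta/(10K)$. We show that
$(\mu\beta^2/64,\,3\mu)\in\cR$. The claim then holds with
$c_0=\min\{1/192,\,3/(10K)\}$. We choose $N$ large, then $L$ large, and then let
$n\to\infty$. Features outside the $\lfloor n/N\rfloor$ full blocks are
ignored. Write $\sigma_a(x)=\mathrm{sgn}\ip{h_a-h_{a'}}{x}$. Since
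$\sigma_{a'}=-\sigma_a$, we have $\sum_a\sigma_a(x)=0$ for every $x$.

\emph{False rejection.} Since $\E f_a=1$, a block has record $a$ with
probability $\mu/L$. Given this record, the coordinates of the probe block are
independent, with means $\rho\beta h_{a,i}$. The rows $h_a$ and $h_{a'}$ differ
in $N/2$ places. So the score is the sign of a sum of $N/2$ independent $\pm1$
variables with mean $\beta/\sqrt N$. By the central limit theorem, its
expectation tends to
$\mathrm{erf}(\beta/2)\ge\beta\,\mathrm{erf}(1/2)>\beta/2$ as $N\to\infty$. For
large $N$, the mean score per block is thus at least $\beta\mu N/(2L)$. The
blocks are i.i.d., so $P_{FR}\to0$.

\emph{Privacy leakage.} Mutual information in nats is at most the corresponding
$\chi^2$ divergence. So the record of one block at one device, which may be
empty, leaks at most
\[
\frac{\mu}{L}\sum_a\mathrm{Var}(f_a)
+\frac{(\mu/L)^2\,\mathrm{Var}\big(\sum_af_a\big)}{1-\mu N/L}
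\]
nats. Here $\mathrm{Var}(f_a)=(1+\rho^2)^N-1\le e-1$. The blocks are
independent, and the devices are independent given $\bX$. Since
$(e-1)/\ln2<3$, we get $I(\bX;\cV_T)\le3\mu n$ for large $L$.

\emph{Successful attack.} We may take $|T|=L$. For one block, let $Z_a$ count
the devices in $T$ whose record is $a$. These counts are a sufficient statistic
for the block. Put $\hat f_a=\E[f_a|Z]$ and
$\Delta_L=\frac1N\sum_a\E|\hat f_a-1|$. For each value $x$ of the block, the law
of $Z$ converges in total variation, as $L\to\infty$, to that of independent
Poisson variables with means $\mu f_a(x)$. Moreover,
\[
\E|\hat f_a-1|=\sum_z\big|\E[(f_a-1)\mathbf 1\{Z=z\}]\big|
\]
is continuous under this convergence. By Lemma~\ref{lem:key},
$\Delta_L\to\Delta\le\beta/10$. Hence $\Delta_L\le\beta/8$ for large $L$.

Condition on $\cV_T$ and $\bC$. The records of device $j$ remain independent
across blocks, and a block has record $a$ with probability $\mu\hat f_a/L$. Let
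$\theta=\beta/8$, and give an empty record the score zero. Using
$e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of
$\exp(\theta\cdot\text{score})$ in block $b$ is at most
\[
1+\frac\mu L\sum_a\hat f_a\big(\theta\sigma_a(\bC_b)+\theta^2\big)
\le1+\frac\mu L\sum_a\big(\theta\,|\hat f_a-1|+\theta^2\hat f_a\big),
\]
where we used $\sum_a\sigma_a=0$. The right side does not depend on $\bC$. It is
independent across blocks, and its mean is
$1+(\mu N/L)(\theta\Delta_L+\theta^2)$. Markov's inequality gives
\[
P_{SA}(j,T)\le\exp\Big(\frac{\mu n}L\Big(\frac{\theta\beta}8+\theta^2
-\frac{3\theta\beta}8\Big)\Big)=\exp\Big(-\frac{\mu\beta^2n}{64L}\Big)
\le2^{-\mu\beta^2n/(64L)} .
\]

\noindent (ii) If $p=\alpha$, then $A$ and $B$ have correlation $\beta^2$. By
Theorem~\ref{thm:outer}(ii), recovering systems have budget at most
$1-h_b((1-\beta^2)/2)\le\beta^4$. Part (i) gives $\Lambda^*\ge c_0^2\beta^3$,
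and the claim follows.

\end{document}
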